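\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Sch}{\mathcal{S}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Vn}{V_{\mathsf n}}
\newcommand{\Vx}{V_{\mathsf x}}
\newcommand{\Sh}{\mathrm{Shapley}}
\newcommand{\Val}{\mathsf{Shapley}\langle Q,\Sch\rangle}
\newcommand{\NZ}{\mathsf{NonZero}\langle Q,\Sch\rangle}
\newcommand{\Wone}{\mathrm{W}[1]}
\newcommand{\FPT}{\mathrm{FPT}}

\title{The Complexity of the Shapley Value of Vertices\\ for Homomorphism-Closed Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

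\begin{document}
\maketitle

\begin{abstract}
We study the data complexity of measuring, by the Shapley value, how much a vertex contributes to a query answer. As usual, the input declares some vertices endogenous (the players) and the rest exogenous. Khalil and Kimelfeld obtained a partial classification for conjunctive regular path queries without quantified variables. We classify all queries that are closed under homomorphisms, over signatures of any arity. These include path queries with quantifiers, unions and inverses, and all of Datalog.

There are three cases. If the query is equivalent to a union of conjunctive queries in which no atom has two distinct quantified variables, then the value is computable in polynomial time. Every other union of conjunctive queries is \#P-hard, but has a multiplicative approximation scheme (FPRAS). For \emph{every} remaining query, one cannot even decide in polynomial time whether the value is zero, unless $\FPT=\Wone$. Such a query has no efficient multiplicative approximation of any ratio, unless $\Wone$ has randomized fixed-parameter algorithms. If it is definable in both Datalog and monadic second-order logic, as path queries are, then the zero test is NP-complete. The classification also holds on acyclic graphs, with equivalence taken over these graphs. Finally, we show that the criterion for the zero test does not extend to edges.
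\end{abstract}

\section{Introduction}

Queries over graph databases are typically recursive. They ask for paths of arbitrary length, for cycles, or for patterns built from these. The basic languages are the Regular Path Queries (RPQs) and their conjunctions (CRPQs). These extend to languages with quantified variables, unions and inverse edges, and further to Datalog. An answer to such a query may be derivable in exponentially many ways, so listing its derivations is a poor explanation. A more concise explanation gives each data item a score for its part in the answer.

A standard score is the Shapley value~\cite{Shapley}. The data items arrive in a random order, and the score of an item is the probability that the answer first appears when this item arrives. Livshits et al.~\cite{LBKS} studied this score for the facts of a relational database. The exact value is often \#P-hard, but for a union of conjunctive queries (UCQ) sampling gives a multiplicative approximation. The reason is the \emph{gap property}~\cite{LBKS,RKL}: a nonzero value is at least the reciprocal of a polynomial. The property holds because an answer to a UCQ always has a derivation of constant size.

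Khalil and Kimelfeld~\cite{KK} took this study to graph databases, with either the edges or the vertices as players. For CRPQs without quantified variables, they tied the hardness of approximation to atoms with infinite languages. Their paper leaves open the effect of quantified variables, the case of acyclic graphs, and the exact complexity for vertices, which is unresolved there even for RPQs with words of length three. Their results also raise a broader question. Every approximation they obtain comes from the gap property. Is there \emph{any} truly recursive query for which a cleverer algorithm succeeds?

The natural setting for this question is the class of \emph{homomorphism-closed} queries, which contains all the languages above. Amarilli and Ceylan~\cite{AC} proved that, over binary signatures, probabilistic evaluation is \#P-hard for each such query that is \emph{unbounded}, that is, not equivalent to a UCQ. Bienvenu, Figueira and Lafourcade transferred this to the exact Shapley value of facts, for connected queries without constants~\cite{BFL} and for ontology-mediated queries~\cite{BFLomq}. They also related the Shapley value of domain elements to model counting~\cite{BFL}, and studied the combined complexity of deciding whether a fact is relevant to a conjunctive query~\cite{BFLrel}. Hardness of exact counting, however, does not settle approximation. For example, the probability of reachability is \#P-hard to compute and yet has an FPRAS~\cite{FFG}.

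\paragraph*{Contribution}
We answer the question for vertices, for all homomorphism-closed queries over any finite relational signature. We use the model of~\cite{KK}, where the query is fixed and the input separates endogenous from exogenous vertices. Our lower bounds use exogenous vertices. Call a query \emph{flat} if it is equivalent to a UCQ in which no atom has two distinct quantified variables. We prove the following trichotomy (Theorems~\ref{thm:exact} and~\ref{thm:approx}).

\begin{center}
\begin{tabular}{|l|l|l|}\hline
Query & Exact value & Multiplicative approximation\\\hline
Flat & polynomial time & polynomial time\\
Bounded, not flat & \#P-hard & FPRAS\\
Unbounded & \#P-hard & none, unless $\Wone\subseteq$ randomized FPT\\\hline
\end{tabular}
\end{center}

The last row is the main result. We show that, assuming $\FPT\neq\Wone$, one can decide in polynomial time whether a vertex has a nonzero value \emph{if and only if} the query is bounded. Under the randomized form of this assumption, the gap property is therefore the only source of efficient approximation. Since the lower bound concerns the zero test, it also applies to the Banzhaf value and to causal responsibility~\cite{MGMS}, which vanish on the same players.

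For unbounded queries that are definable in both Datalog and monadic second-order logic (MSO), we strengthen the lower bound to NP-hardness (Theorem~\ref{thm:np}). This covers unions of CRPQs with quantified variables and inverses, as well as monadic Datalog. All of these results remain true when the inputs are acyclic graphs and equivalence is taken over acyclic graphs. This settles, for vertices, the three problems of~\cite{KK} mentioned above. For edges, we settle the acyclic case for RPQs, and we give an unbounded query whose zero test is tractable.

The difficulty in the main result is that the query has no syntax to work with. We know only that it has large minimal models, and any gadget that we attach to such a model may satisfy the query in some unintended way. The core of the proof is a structural lemma (Lemma~\ref{lem:structure}). It shows that every unbounded query has models of one of two kinds. In the first, a long sequence of cut vertices cannot be severed. In the second, many vertices stay necessary even after incomplete copies of the model are attached to them. Each kind supports a reduction.

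Some ingredients are borrowed. Our reduction for the first kind adapts the constructions for induced paths of Bienstock~\cite{Bienstock} and of Haas and Hoffmann~\cite{HH}. Attaching copies of an obstruction at single vertices is familiar from node-deletion problems~\cite{LY}. Lemma~\ref{lem:cores} is due to Ne\v{s}et\v{r}il and Ossona de Mendez~\cite{NO}. The interpolation and sampling arguments follow~\cite{LBKS,KK}.

\paragraph*{Paper organization.}
Section~\ref{sec:prelim} fixes terminology, and Section~\ref{sec:problem} defines the computational problems. Section~\ref{sec:exact} treats exact computation. Section~\ref{sec:approx} treats approximation and contains the main proof. Section~\ref{sec:edges} turns to edges, and Section~\ref{sec:conclusion} lists open problems.

\section{Preliminaries}\label{sec:prelim}

\subsection{Graphs and Queries}
Fix a finite relational signature and a number $r\ge0$ of answer positions. A \emph{structure} $G$ consists of a finite set of vertices, a set of facts over these vertices, and a tuple $\vec u$ of $r$ vertices, which is the answer to be explained. Edge-labeled directed graphs are the case where all relations are binary. The vertices of $\vec u$ are the \emph{anchors}, and the other vertices are \emph{inner}.

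A \emph{substructure} keeps the anchors and some of the other vertices and facts. For an inner vertex $x$, we obtain $G-x$ by deleting $x$ and the facts that contain it. For substructures $G_1,G_2$ of the same structure, $G_1\oplus G_2$ is their disjoint union with the two copies of each anchor identified. Whenever we make a copy of a structure, the anchors are shared in this way.

A \emph{homomorphism} maps facts to facts and the answer tuple to the answer tuple. We write $G\to G'$ if there is one from $G$ to $G'$. A \emph{query} $Q$ is a class of structures, called its \emph{models}. \textbf{All queries in this paper are homomorphism-closed}: if $G$ is a model and $G\to G'$, then $G'$ is a model. For instance, the models of the RPQ $(x,L,y)$ are the graphs with an answer tuple $(s,t)$ and a walk from $s$ to $t$ that spells a word of $L$. A model is \emph{minimal} if no proper substructure of it is a model. A homomorphism from a model to a minimal model is surjective, since its image is a model.

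A \emph{schema} is a decidable class $\Sch$ of structures such that $G\to G'$ and $G'\in\Sch$ imply $G\in\Sch$. Examples are the class of all structures, the acyclic graphs, and the graphs that map to a given graph of types.

The \emph{skeleton} $\Gamma(G)$ is the undirected graph on the inner vertices in which two vertices are adjacent if some fact contains both. A \emph{block} of a graph is a maximal connected subgraph with no cut vertex of its own. A block with at least three vertices is 2-connected. The treewidth of a graph is the maximum treewidth of its blocks.

\begin{definition}
A query $Q$ is \emph{bounded} on $\Sch$ if it has finitely many minimal models in $\Sch$, up to isomorphism. It is \emph{flat} on $\Sch$ if all of its minimal models in $\Sch$ have edgeless skeletons.
\end{definition}

A structure is a \emph{core} if each of its endomorphisms is an automorphism. Every structure maps to one of its substructures that is a core, and every minimal model is a core. We include a proof of the next lemma, since we need it with anchors and arbitrary arity.

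\begin{lemma}[\cite{NO}]\label{lem:cores}
For every $L$ there are, up to isomorphism, finitely many cores whose skeleton has no path with more than $L$ vertices.
\end{lemma}
\begin{proof}
Take a depth-first search forest of the skeleton. Its branches have at most $L$ vertices. The inner vertices of a fact are pairwise adjacent, so they lie on one branch. Label each vertex by the facts in which it is the deepest inner vertex, naming inner vertices by their depths and anchors by their positions. There are finitely many labels. In a core, no two siblings and no two roots have isomorphic labeled subtrees, because folding one onto the other would be a non-injective endomorphism. By induction on the height, finitely many labeled forests have this property. There are also finitely many possibilities for the substructure on the anchors.
\end{proof}

In particular, flat queries are bounded. Reading minimal models as conjunctive queries (with equalities between answer variables allowed), we see that $Q$ is bounded on $\Sch$ if and only if it agrees on $\Sch$ with a UCQ. Likewise, it is flat if and only if this UCQ can be chosen as in the Introduction.

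\begin{example}
The query $\exists y\,(x,aa^*,y)$ is flat, although its language is infinite: it asks only for an $a$-edge out of $x$. The RPQ $(x,abc,y)$ is bounded but not flat. The RPQ $(x,a^*,y)$ is unbounded, even on acyclic graphs. The query $\exists x\,(x,aa^*,x)$ is unbounded in general, but has no acyclic models.
\end{example}

\subsection{The Shapley Value}
Consider a set $A$ of $m$ players and a family of \emph{winning} subsets of $A$ that is closed under supersets. Subsets of $A$ are called \emph{coalitions}. A player $z$ is \emph{pivotal} for $B\subseteq A\setminus\{z\}$ if $B$ loses and $B\cup\{z\}$ wins. The Shapley value of $z$ is
\begin{equation}\label{eq:shapley}
\sum_{B\,:\,z\text{ is pivotal for }B}\frac{|B|!\,(m-|B|-1)!}{m!}
\;=\;\int_0^1\Pr[z\text{ is pivotal for }B_p]\,dp ,
\end{equation}
where $B_p$ contains each player other than $z$ independently with probability $p$~\cite{Owen}. The value is nonzero exactly when $z$ is pivotal for some coalition.

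\section{The Shapley Value of Vertices}\label{sec:problem}

Let the vertices of $G$ be partitioned into a set $\Vn$ of \emph{endogenous} vertices and a set $\Vx$ of \emph{exogenous} vertices. The players are the vertices of $\Vn$. For $C\subseteq\Vn$, we write $G[C]$ for the substructure induced by $C\cup\Vx$. The coalition $C$ wins if $C\cup\Vx$ contains all anchors and $G[C]$ is a model of $Q$. We denote the Shapley value of $z$ in this game by $\Sh\langle Q\rangle(G,z)$. Each query $Q$ and schema $\Sch$ define two problems.

\begin{center}
\begin{tabular}{|r|p{10cm}|}\hline
\multicolumn{2}{|c|}{Problems $\Val$ and $\NZ$}\\\hline
Input: & A structure $G\in\Sch$, a partition $(\Vn,\Vx)$, and a vertex $z\in\Vn$\\
Goal: & Compute $\Sh\langle Q\rangle(G,z)$, or decide whether it is nonzero, respectively\\\hline
\end{tabular}
\end{center}

The anchors are exogenous in all of our lower bounds. Our algorithms do not need this assumption.

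\section{Complexity of Exact Computation}\label{sec:exact}

\subsection{Results}
\begin{theorem}\label{thm:exact}
Let $Q$ be a homomorphism-closed query and $\Sch$ a schema. If $Q$ is flat on $\Sch$, then $\Val$ is solvable in polynomial time. Otherwise, it is \#P-hard under polynomial-time Turing reductions.
\end{theorem}

\subsection{Proof of Hardness}
Let $M\in\Sch$ be a minimal model with adjacent inner vertices $x$ and $y$. Given a bipartite graph $H$ with sides $U$ and $W$, build $G$ from $M$ by replacing $x$ with $U$ and $y$ with $W$. A fact that contains $x$ but not $y$ is copied for each vertex of $U$, and symmetrically for $y$ and $W$. A fact that contains both is copied for each edge of $H$. The remaining vertices of $M$ are exogenous. Since $G\to M$, we have $G\in\Sch$.

If both ends of an edge of $H$ are present, then so is a copy of $M$. Otherwise, the present part of $G$ maps to $M$ without the facts that contain both $x$ and $y$, and this is not a model. Hence, the query holds exactly when an edge of $H$ is present.

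We reduce from counting the independent sets of a bipartite graph $H_0$, which is \#P-hard~\cite{PB}. Let $H_0$ have $n$ vertices, all endogenous. Let $I(p)$ be the probability that a random subset with density $p$ is independent in $H_0$. For $j=0,\dots,n$, obtain $H$ from $H_0$ by adding one exogenous vertex to $W$ and joining it to $j+1$ new endogenous vertices of $U$. By~\eqref{eq:shapley}, each of these $j+1$ vertices has the value $\int_0^1(1-p)^jI(p)\,dp$.

The polynomial $I$ has degree at most $n$, and the functions $(1-p)^j$ span all such polynomials. So the $n+1$ integrals determine $I$ through a nonsingular linear system, which we solve in polynomial time. The number of independent sets is $2^nI(1/2)$.

\subsection{Proof of Tractability}
Define the \emph{type} of an inner vertex $v$ of $G$ as the set of facts whose only inner vertex is $v$, with $v$ replaced by a placeholder. Give each anchor a type of its own. The number of types is bounded by a constant.

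A coalition $C$ wins exactly when the anchors are present and one of finitely many structures with edgeless skeletons maps to $G[C]$. Such a homomorphism chooses the image of each inner vertex separately. So for a given $G$, whether $C$ wins depends only on the set of types present in $C\cup\Vx$.

The types occur in $B_p\cup\Vx$ independently. A type occurs surely if it has an exogenous vertex. Otherwise, it occurs with probability $1-(1-p)^j$, where $j$ is the number of its vertices other than $z$. Summing over the constantly many sets of types, we obtain the integrand of~\eqref{eq:shapley} as an explicit polynomial, and we integrate it. This completes the proof of Theorem~\ref{thm:exact}.

\section{Complexity of Approximation}\label{sec:approx}

A \emph{multiplicative approximation} of a function $f\ge0$ is a randomized polynomial-time algorithm whose output lies between $f/\rho$ and $\rho f$ with probability at least $3/4$. The ratio $\rho\geq 1$ may depend arbitrarily on the input. Such an algorithm decides, with bounded error, whether $f=0$. A \emph{multiplicative FPRAS} achieves the ratio $1+\epsilon$ with probability at least $1-\delta$, in time polynomial in the input size, $1/\epsilon$ and $\log(1/\delta)$.

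Our reductions are from \emph{Multicolored Independent Set}. The input is a graph $H$ whose vertices are partitioned into nonempty classes $W_1,\dots,W_k$, with no edges inside a class. A \emph{solution} is an independent set with one vertex from each class. Deciding whether a solution exists is NP-complete, and is $\Wone$-complete with parameter $k$~\cite{Cygan}. Thus $\FPT=\Wone$ if it can be done in time $g(k)\cdot|H|^{O(1)}$ for a computable $g$. We write ``$\Wone\subseteq$ randomized FPT'' for the existence of a bounded-error algorithm with such a running time. Both possibilities are excluded by the randomized Exponential Time Hypothesis.

\subsection{Results}
\begin{theorem}\label{thm:approx}
Let $Q$ be a homomorphism-closed query and $\Sch$ a schema.
\begin{enumerate}
\item If $Q$ is bounded on $\Sch$, then $\NZ$ is solvable in polynomial time, and $\Val$ has a multiplicative FPRAS.
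\item Otherwise, $\NZ$ is not solvable in polynomial time unless $\FPT=\Wone$, and $\Val$ has no multiplicative approximation of any ratio unless $\Wone\subseteq$ randomized FPT.
\end{enumerate}
\end{theorem}

For the usual path languages we can use a classical assumption instead.

\begin{theorem}\label{thm:np}
Let $Q$ be definable both in Datalog (without negation or inequalities) and in MSO, and let $\Sch$ be an MSO-definable schema. If $Q$ is unbounded on $\Sch$, then $\NZ$ is NP-hard. In that case, $\Val$ has no multiplicative approximation of any ratio unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{theorem}

The class of all structures and the class of acyclic graphs are MSO-definable. For these schemas the problem in Theorem~\ref{thm:np} is NP-complete, since we can guess a coalition and evaluate the program twice. For RPQs, the classification takes an explicit form.

\begin{corollary}\label{cor:rpq}
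Let $Q=(x,L,y)$ be an RPQ, and let $\Sch$ consist of all graphs or of all acyclic graphs. Then $\Val$ is solvable in polynomial time if all words of $L$ have length at most two, and is \#P-hard otherwise. It has a multiplicative FPRAS if $L$ is finite. If $L$ is infinite, then $\NZ$ is NP-complete.
\end{corollary}
\begin{proof}
Every minimal model is a homomorphic image of a path that spells a word of $L$. Conversely, a simple path that spells a nonempty word of $L$ is an acyclic minimal model. Such a path has adjacent inner vertices exactly when it has at least three edges. Now apply Theorems~\ref{thm:exact}, \ref{thm:approx} and~\ref{thm:np}.
\end{proof}

We prove the lower bounds in Section~\ref{sec:hard} and the upper bound in Section~\ref{sec:tract}.

\subsection{Proof of Hardness}\label{sec:hard}
We define two kinds of \emph{witnesses}. Each is a model together with some distinct inner vertices, called \emph{marks}. We show that an unbounded query has witnesses with arbitrarily many marks, and then turn a witness of either kind into a reduction.

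\subsubsection{Witnesses}
A \emph{chain} in an undirected graph is a sequence $c_1,\dots,c_N$ of distinct vertices such that some path from $c_1$ to $c_N$ visits them in this order, and every path from $c_1$ to $c_N$ visits all of them.

\begin{definition}
A \emph{chain witness} is a model $M$ with marks $c_1,\dots,c_N$ that form a chain in $\Gamma(M)$, such that $(M-c_1)\oplus(M-c_N)$ is not a model.
\end{definition}

For a structure $M$ with marks $x_1,\dots,x_N$, define $M^+$ as follows. Start with $M$, which we call the \emph{main copy}. For every ordered pair $i\ne j$, attach a fresh copy of $M-x_j$ that shares with the main copy only the vertex $x_i$ and the anchors. In $M^+$, the name $x_i$ always refers to the vertex of the main copy.

\begin{definition}
A \emph{block witness} is a model $M$ with marks $x_1,\dots,x_N$ such that $M^+-x_\ell$ is not a model for any $\ell$.
\end{definition}

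If we discard some marks of a witness, keeping the two ends in the case of a chain, then we still have a witness.

\begin{example}
Both kinds are needed. For the RPQ $(x,a^*,y)$, a long path is a chain witness. It is not a block witness, since the two copies $M-x_3$ and $M-x_1$ attached at $x_2$ together connect the anchors. For the query $\exists x\,(x,aa^*,x)$, a long directed cycle is a block witness. This query has no chain witness with three or more marks, since no cycle contains both ends of such a chain.
\end{example}

\begin{lemma}\label{lem:paths}
Let $N\ge3$. If all blocks of a graph have at most $b$ vertices and the graph has no chain of $N$ vertices, then its paths have at most $bN$ vertices.
\end{lemma}
\begin{proof}
Split the edges of a path into maximal runs that lie in one block, and let $v_0,\dots,v_j$ be the endpoints of these runs. The blocks of the runs, alternating with $v_1,\dots,v_{j-1}$, form a path in the block-cut tree. Hence each of $v_1,\dots,v_{j-1}$ separates $v_0$ from $v_j$, and $v_0,\dots,v_j$ is a chain. So $j+1<N$, and each run has at most $b$ vertices.
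\end{proof}

\begin{lemma}[Existence of witnesses]\label{lem:structure}
For every $N\ge3$ there is a number $\sigma(N)$, depending only on $N$, $r$ and the signature, with the following property. For every query $Q$ and every model $M_0$, at least one of the following holds.
\begin{enumerate}
\item Some model with at most $\sigma(N)$ vertices maps to $M_0$.
\item There is a witness $M$ with $N$ marks such that $M\to M_0$ and the treewidth of $\Gamma(M)$ is at most that of $\Gamma(M_0)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\sigma(N)$ be the maximum size of a core whose skeleton has no path with more than $N^2$ vertices. It is finite by Lemma~\ref{lem:cores}. Let $b$ be the number of vertices of $M_0$, and let $w$ be the treewidth of $\Gamma(M_0)$. Let $\K$ be the class of models $M$ such that $M\to M_0$, every block of $\Gamma(M)$ has at most $b$ vertices, and $\Gamma(M)$ has treewidth at most $w$. Then $M_0\in\K$. We assume that no member of $\K$ is a witness with $N$ marks, and prove the first alternative.

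\medskip\noindent\emph{Step 1: cutting chains.} We claim the following.
\begin{quote}
If $M\in\K$ and the blocks of $\Gamma(M)$ have at most $b'$ vertices, then some core $F\in\K$ maps to $M$ and has no path with more than $b'N$ vertices in its skeleton.
\end{quote}
Suppose that a component $K$ of $\Gamma(M)$ contains a chain $c_1,\dots,c_N$. As this is not a witness, $(M-c_1)\oplus(M-c_N)$ is a model. Obtain $M'$ from $M$ by replacing $K$, together with its facts, by a copy of $K-c_1$ and a copy of $K-c_N$. Folding the duplicates of the other components shows that
\[(M-c_1)\oplus(M-c_N)\;\to\; M'\;\to\; M .\]
So $M'$ is a model. Its skeleton is a disjoint union of subgraphs of $\Gamma(M)$. Hence $M'\in\K$, and its blocks have at most $b'$ vertices.

Consider the sum of $3^{|K'|}$ over the components $K'$ of the skeleton. The replacement removes the term $3^{|K|}$ and adds terms that total at most $2\cdot3^{|K|-1}$. So after finitely many replacements no chain of $N$ vertices remains. By Lemma~\ref{lem:paths}, the paths then have at most $b'N$ vertices. Let $F$ be a core of the resulting model. This proves the claim.

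\medskip\noindent\emph{Step 2: an extremal model.} Let $\F$ be the class of cores in $\K$ whose skeleton has no path with more than $bN$ vertices. By Step~1, every member of $\K$ receives a homomorphism from a member of $\F$. By Lemma~\ref{lem:cores}, $\F$ is finite up to isomorphism. So we can choose $M\in\F$ that is minimal in $\F$ for the preorder $\to$. Then
\begin{equation}\label{eq:extremal}
M'\in\K\ \text{ and }\ M'\to M\quad\text{imply}\quad M\to M'.
\end{equation}
Indeed, some $F\in\F$ satisfies $F\to M'\to M$, and minimality gives $M\to F$.

\medskip\noindent\emph{Step 3: the blocks of $\Gamma(M)$ have fewer than $N$ vertices.} Suppose that a block $A$ contains distinct vertices $x_1,\dots,x_N$, and take them as marks. As this is not a witness, $M'=M^+-x_\ell$ is a model for some $\ell$. Let $\pi\colon M'\to M$ send every vertex to its original.

Each attached copy meets the rest of $\Gamma(M^+)$ in a single vertex. Therefore, every block of $\Gamma(M')$ lies in one copy (main or attached), and is isomorphic to a subgraph of a block of $\Gamma(M)$. It follows that $M'\in\K$, and by~\eqref{eq:extremal} there is a homomorphism $h\colon M\to M'$. Since $M$ is a core, $\pi\circ h$ is an automorphism. Replacing $h$ with $h\circ(\pi\circ h)^{-1}$, we may assume that $\pi\circ h$ is the identity.

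Now $h$ is injective and sends inner vertices to inner vertices, so it embeds $\Gamma(M)$ in $\Gamma(M')$. The image of the 2-connected graph $A$ thus lies in one copy. But every copy in $M'$ lacks a preimage of some mark: the main copy lacks $x_\ell$, and a copy of $M-x_j$ lacks $x_j$. This contradicts $\pi(h(A))=A$.

\medskip\noindent\emph{Step 4.} By Step~3, we can apply Step~1 to $M$ with $b'=N$. We get a model $F$ with $F\to M\to M_0$ and at most $\sigma(N)$ vertices.
\end{proof}

If $M_0$ is a minimal model with more than $\sigma(N)$ vertices, then the first alternative is impossible. Hence, a query that is unbounded on $\Sch$ has witnesses in $\Sch$ with arbitrarily many marks.

\subsubsection{Reduction from a block witness}
\begin{lemma}\label{lem:block}
Given a block witness $M$ with marks $x_0,\dots,x_k$ and an instance $H$ with classes $W_1,\dots,W_k$, we can construct in polynomial time an input $(G,\Vn,\Vx,z)$ such that $G\to M$, and $\Sh\langle Q\rangle(G,z)>0$ if and only if $H$ has a solution.
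\end{lemma}
\begin{proof}
The \emph{main part} of $G$ is obtained from $M$ by replacing $x_i$ with the set $W_i$, for $i=1,\dots,k$. Each fact is copied once for every way of substituting vertices of the corresponding classes for these marks. The arity is fixed, so this takes polynomial time. Next, for each edge $\{\alpha,\beta\}$ of $H$ with $\alpha\in W_i$ and $\beta\in W_j$, add a \emph{gadget}. It is a full copy of $M$ in which $x_i$ is $\alpha$, $x_j$ is $\beta$, and all other inner vertices are fresh. Let $z$ be the vertex $x_0$ of the main part, write $W_0=\{z\}$, and let $\Vn=W_0\cup\dots\cup W_k$. Clearly, $G\to M$.

Let $C$ be a coalition. If $C$ contains an edge of $H$, then it wins, since the gadget of this edge is complete. If $C$ meets all of $W_0,\dots,W_k$, then it wins, since the main part contains a copy of $M$.

We claim that $C$ loses in the remaining case, where it contains no edge and misses some $W_\ell$. Map $G[C]$ to $M^+$ as follows. Send the main part to the main copy. In the gadget of $\{\alpha,\beta\}$ at least one end is absent, say $\beta\in W_j$. With $\alpha\in W_i$, send what remains of this gadget to the copy of $M-x_j$ attached at $x_i$. These maps agree on shared vertices. Only vertices of $W_\ell$ could be sent to the vertex $x_\ell$ of the main copy, and they are absent. So $G[C]\to M^+-x_\ell$, and $C$ loses.

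Consequently, $z$ is pivotal for $B$ exactly when $B$ is an independent set that meets all of $W_1,\dots,W_k$.
\end{proof}

\subsubsection{Reduction from a chain witness}
In a chain, we do not know whether the query respects the direction from one end to the other. We therefore design a gadget that works in either case.

Given $H$, define an undirected graph $Y$ with the vertices $s,z,t$, and two vertices $\ell_\alpha,r_\alpha$ for each vertex $\alpha$ of $H$. For $1\le i\le k$, let $L_i=\{\ell_\alpha:\alpha\in W_i\}$ and $R_i=\{r_\alpha:\alpha\in W_i\}$. Let $L_0=\{s\}$, $R_0=\{t\}$, and $L_{k+1}=R_{k+1}=\{z\}$. The vertices of $L_i$ have \emph{level} $i$, and those of $R_i$ have level $2k+2-i$. The edges of $Y$ are:
\begin{description}
\item[(E1)] all pairs between $L_i$ and $L_{i+1}$, and between $R_i$ and $R_{i+1}$, for $0\le i\le k$;
\item[(E2)] all pairs $\{\ell_\alpha,r_\beta\}$ where $\alpha\neq\beta$ belong to the same class;
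\item[(E3)] for each edge $\{\alpha,\beta\}$ of $H$, the four pairs between $\{\ell_\alpha,r_\alpha\}$ and $\{\ell_\beta,r_\beta\}$.
\end{description}
Every edge joins different levels. A path is \emph{increasing} if its levels increase. For a set $C$ of vertices other than $s$ and $t$, let $Y[C]$ be the subgraph induced by $C\cup\{s,t\}$.

\begin{lemma}\label{lem:sandwich}
Consider any game on the vertices of $Y$ other than $s,t$ in which
\begin{itemize}
\item $C$ wins if $Y[C]$ has an increasing path from $s$ to $t$, and
\item $C$ loses if $s$ and $t$ are disconnected in $Y[C]$.
\end{itemize}
Then $z$ is pivotal for some coalition if and only if $H$ has a solution.
\end{lemma}
\begin{proof}
Given a solution $\alpha_1,\dots,\alpha_k$, let $B$ consist of all $\ell_{\alpha_i}$ and $r_{\alpha_i}$. Then $Y[B]$ has only edges of kind (E1), and it consists of two disjoint paths, one containing $s$ and the other $t$. Adding $z$ joins them into an increasing path. So $z$ is pivotal for $B$.

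Conversely, let $z$ be pivotal for $B$. Then $Y[B]$ has no increasing path from $s$ to $t$, while $s$ and $t$ are connected in $Y[B\cup\{z\}]$. We prove by induction on $i=1,\dots,k$ that there is $\alpha_i\in W_i$ such that
\begin{enumerate}
\item[(a)] $B\cap(L_i\cup R_i)=\{\ell_{\alpha_i},r_{\alpha_i}\}$; and
\item[(b)] if $\beta\in W_j$ is a neighbor of $\alpha_i$ and $j>i$, then $\ell_\beta,r_\beta\notin B$.
\end{enumerate}
Assume this for all smaller indices. Then $\alpha_1,\dots,\alpha_{i-1}$ are pairwise non-adjacent. Let $S=\{s,\ell_{\alpha_1},\dots,\ell_{\alpha_{i-1}}\}$, and consider the edges that leave $S$ in $Y[B\cup\{z\}]$. By (a), none is of kind (E2). By (b) and non-adjacency, none is of kind (E3). By (a), those of kind (E1) end in $L_i$. Some edge must leave $S$, so $B$ meets $L_i$. Symmetrically, $B$ meets $R_i$.

Take any $\ell_\alpha\in B\cap L_i$ and $r_\beta\in B\cap R_i$. The paths
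\[s,\ell_{\alpha_1},\dots,\ell_{\alpha_{i-1}},\ell_\alpha\qquad\text{and}\qquad r_\beta,r_{\alpha_{i-1}},\dots,r_{\alpha_1},t\]
are increasing. If $\alpha\ne\beta$, then an edge of kind (E2) joins them into an increasing path, which is impossible. So $\alpha=\beta$ for every such choice, and (a) follows. A vertex that violates (b) has a level strictly between $i$ and $2k+2-i$, and is adjacent to both $\ell_{\alpha_i}$ and $r_{\alpha_i}$. It too would join the two paths into an increasing path. This proves (b).

By (a) and (b), the vertices $\alpha_1,\dots,\alpha_k$ form a solution.
\end{proof}

\begin{lemma}\label{lem:chain}
The conclusion of Lemma~\ref{lem:block} also holds when we are given a chain witness $M$ with marks $c_0,\dots,c_{2k+2}$.
\end{lemma}
\begin{proof}
In $\Gamma(M)$, two non-consecutive marks are not adjacent, and they have no neighbors in a common component of $\Gamma(M)$ minus the marks. Otherwise, we could go from $c_0$ to $c_{2k+2}$ while avoiding a mark between them. So we can distribute these components among sets $P_0,\dots,P_{2k+1}$ such that the marks adjacent to $P_i$ are among $c_i,c_{i+1}$. The inner vertices of each fact then lie in $P_i\cup\{c_i,c_{i+1}\}$ for some $i$. For $a<b$, let $M_{a,b}$ be the substructure induced by the anchors, the marks $c_a,\dots,c_b$, and the sets $P_a,\dots,P_{b-1}$.

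Build $G$ from $Y$ as follows. Replace each edge $\{y,y'\}$, with levels $a<b$, by a copy of $M_{a,b}$ in which $c_a$ is $y$, $c_b$ is $y'$, and all other inner vertices are fresh. The endogenous vertices are those of $Y$ other than $s$ and $t$. Sending each vertex to its original gives a homomorphism $\pi\colon G\to M$. The only preimage of $c_0$ is $s$, and the only preimage of $c_{2k+2}$ is $t$.

We check the two conditions of Lemma~\ref{lem:sandwich}. If $Y[C]$ has an increasing path from $s$ to $t$, then the copies along this path form a copy of $M$, and $C$ wins.

Suppose that $s$ and $t$ are disconnected in $Y[C]$. Different copies meet in $\Gamma(G)$ only at vertices of $Y$, and each copy contains just two vertices of $Y$, which are adjacent in $Y$. So $s$ and $t$ are also disconnected in $\Gamma(G[C])$. Use $\pi$ to send the component of $s$ into $M-c_{2k+2}$, and all other components into $M-c_0$. This shows that $G[C]\to(M-c_0)\oplus(M-c_{2k+2})$, and so $C$ loses.
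\end{proof}

\subsubsection{Completing the proofs}
\begin{proof}[Proof of Theorem~\ref{thm:approx}(2)]
Let $Q$ be unbounded on $\Sch$, and suppose that $\NZ$ has a polynomial-time algorithm, deterministic or with bounded error. A multiplicative approximation would provide the latter.

We first note that $Q$ is decidable on $\Sch$. Given $G\in\Sch$, make the anchors exogenous and all other vertices endogenous. If the substructure on the anchors is a model, then so is $G$. There are finitely many such substructures, so a fixed table decides this case. Otherwise, $G$ is a model if and only if some vertex has a nonzero value. We decide this with the assumed algorithm, enumerating its random choices if necessary.

Now let $H$ be an instance with $k$ classes. Enumerate the structures $M\in\Sch$ with $2k+3$ marks until a witness is found. Each candidate requires evaluating $Q$ on finitely many structures. All of them map to $M$, so they belong to $\Sch$. The search terminates by Lemma~\ref{lem:structure}, in a time that is a computable function of $k$.

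Apply Lemma~\ref{lem:chain}, or discard surplus marks and apply Lemma~\ref{lem:block}. The resulting structure maps to $M$, so it belongs to $\Sch$. Its size is polynomial in $|M|+|H|$, with an exponent independent of $k$. One call to the assumed algorithm decides whether $H$ has a solution. The total time is $g(k)\cdot|H|^{O(1)}$ for a computable $g$.
\end{proof}

For Theorem~\ref{thm:np}, we need witnesses of polynomial size. We use the following standard facts about MSO; see~\cite{CE}.
\begin{description}
\item[(M1)] For each quantifier rank, there are finitely many MSO types of structures with a given number of distinguished vertices, and each type is MSO-definable. When two structures are glued along distinguished vertices, their types determine the type of the result.
\item[(M2)] An MSO transduction defines an output structure, by MSO formulas, inside a fixed number of copies of its input. Every MSO property of the output is an MSO property of the input.
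\item[(M3)] Structures of treewidth at most a fixed bound are encoded by labeled binary trees (tree decompositions), from which they can be recovered in polynomial time. Each vertex is represented by one node, where it is forgotten, and the label of this node records its unary predicates. For each MSO sentence, a finite bottom-up tree automaton accepts exactly the encodings of the structures that satisfy it.
\end{description}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
\emph{Witnesses of bounded treewidth.} Since $Q$ is in Datalog, there is a constant $w$ such that every model receives a homomorphism from a model whose skeleton has treewidth at most $w$. Such a model is obtained by unraveling a derivation tree~\cite{FV}. Take a minimal model in $\Sch$ with more than $\sigma(N)$ vertices, and let $M_0$ be its unraveling. No model with at most $\sigma(N)$ vertices maps to $M_0$. By Lemma~\ref{lem:structure}, there is a witness in $\Sch$ with $N$ marks whose skeleton has treewidth at most $w$. Including the anchors raises the treewidth by at most $r$. Fix a kind of witness that occurs in this way for infinitely many $N$.

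\smallskip\noindent\emph{Being a witness is MSO-definable.} Represent the marks by a unary predicate $X$, and the two ends of a chain by singleton predicates. The marks form a chain, in a suitable order, exactly when the two ends are connected and every other mark separates them. This is an MSO property. The structure $(M-c_1)\oplus(M-c_N)$ is the output of a transduction, so (M2) settles the case of chain witnesses.

The structure $M^+$ has unboundedly many copies, so block witnesses need one more step. Fix an MSO sentence with a parameter $v$ stating that $Q$ holds after $v$ is deleted, and consider types of its quantifier rank. A \emph{piece} is a structure with one distinguished inner vertex. Choose a representative piece for each type of pieces. For $x\in X$, let $\Theta(x)$ be the set of types of the pieces $(M-y,x)$ with $y\in X\setminus\{x\}$. By (M1), for each type $\theta$, the condition $\theta\in\Theta(x)$ is MSO-definable in $(M,X)$.

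Let $M^*$ be obtained from $M$ by attaching, at each $x\in X$, one representative of each type in $\Theta(x)$. For $v\in X$, we claim that $M^+-v$ is a model if and only if $M^*-v$ is. Indeed, by (M1) we can replace the attached copies of $M^+$ by their representatives one at a time. After that, equal pieces attached at the same vertex fold onto each other. Folding does not affect $Q$, because there are homomorphisms in both directions. As there are finitely many representatives, $M^*-v$ is the output of a transduction applied to $(M,X,v)$. By (M2), being a block witness is MSO-definable.

\smallskip\noindent\emph{Pumping.} By (M3), a tree automaton accepts the encodings, of width $w+r$, of the witnesses in $\Sch$ of the chosen kind. It accepts trees with arbitrarily many marks. In such a tree, walk down from the root, always to a child whose subtree has the most marks. If the current subtree has $j$ marks, then the next has at least $(j-1)/2$. So if there are enough marks, we meet two nodes that have the same state and different numbers of marks in their subtrees.

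Fix one such tree and pair of nodes. The context between the two nodes contains a mark. Repeating it $N$ times gives an accepted tree of size $O(N)$ with at least $N$ marks. Hence, we can construct a witness in $\Sch$ with $2k+3$ marks in time polynomial in $k$. The order of a chain is read off any path between its ends. With this witness, Lemma~\ref{lem:block} or Lemma~\ref{lem:chain} is a polynomial-time reduction from Multicolored Independent Set, where $k$ is part of the input.
\end{proof}

\subsection{Proof of Tractability}\label{sec:tract}
\begin{proof}[Proof of Theorem~\ref{thm:approx}(1)]
Let the minimal models in $\Sch$ have at most $d$ vertices. Then $Q$ can be evaluated on $\Sch$ in polynomial time. Let $m=|\Vn|$, and suppose that $z$ is pivotal for $B$. The structure $G[B\cup\{z\}]$ contains a minimal model, and this model contains $z$ since $B$ loses. Let $B'$ be the set of its vertices that belong to $B$. Then $z$ is pivotal for $B'$, and $|B'|<d$.

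So we can solve $\NZ$ by trying all coalitions of size less than $d$. Moreover, the term of $B'$ in~\eqref{eq:shapley} is $1/\bigl(m\binom{m-1}{|B'|}\bigr)\ge m^{-d}$, which is the gap property. Sample $O(m^d\epsilon^{-2}\log(2/\delta))$ random orders of $\Vn$, and return the fraction in which $z$ is pivotal for its predecessors. By the Chernoff bound, this is a multiplicative FPRAS.
\end{proof}

\section{Shapley Value of Edges}\label{sec:edges}

We now let the players be the endogenous edges, with all vertices present. Khalil and Kimelfeld base their hardness of approximation on the problem of whether an edge lies on a simple path. This problem is easy on acyclic graphs, and they ask whether acyclic graphs admit a different classification. Lemma~\ref{lem:sandwich} shows that for RPQs they do not.

\begin{proposition}
Let $L$ be an infinite regular language. For the RPQ $(x,L,y)$, it is NP-complete to decide whether an edge has a nonzero Shapley value, even on acyclic graphs (with exogenous edges allowed).
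\end{proposition}
\begin{proof}
Membership in NP follows by guessing a coalition. For hardness, choose words with $u_1u_2^*u_3\subseteq L$ and $u_2$ nonempty. Orient the edges of $Y$ toward the higher level. Replace each vertex $y$ by a path from $y^{\mathrm{in}}$ to $y^{\mathrm{out}}$ that spells $u_2$. Replace each oriented edge $(y,y')$ by a path from $y^{\mathrm{out}}$ to $y'^{\mathrm{in}}$ that spells $u_2$. Add a path spelling $u_1$ from the source to $s^{\mathrm{in}}$, and a path spelling $u_3$ from $t^{\mathrm{out}}$ to the target. For each $y\ne s,t$, the first edge of the path of $y$ is endogenous. All other edges are exogenous.

The resulting graph is acyclic, and every path from the source to the target spells a word of $L$. Identify each $y$ with its endogenous edge. Then $C$ wins exactly when $Y[C]$ has an increasing path from $s$ to $t$, and Lemma~\ref{lem:sandwich} applies.
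\end{proof}

Beyond one-way path queries, the two kinds of players behave differently.

\begin{proposition}\label{prop:undirected}
Let $Q$ ask whether the anchors $s$ and $t$ are connected when directions are ignored. Then $Q$ is unbounded, yet one can decide in polynomial time whether an edge has a nonzero Shapley value.
\end{proposition}
\begin{proof}
Every path from $s$ to $t$ is a minimal model, so $Q$ is unbounded. Given an input, contract the exogenous edges. If this identifies $s$ with $t$, then all values are zero. Otherwise, the minimal winning coalitions are the simple paths from $s$ to $t$. An edge is pivotal for some coalition exactly when it belongs to a minimal winning one. This holds exactly when it is not a loop and two vertex-disjoint paths link $\{s,t\}$ to its two ends, which is a maximum-flow problem.
\end{proof}

For the same query, the zero test for vertices is NP-complete by Theorem~\ref{thm:np}.

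\section{Concluding Remarks}\label{sec:conclusion}

We classified the data complexity of the Shapley value of vertices for all homomorphism-closed queries. Exact computation is tractable for the flat queries and \#P-hard for the others. Assuming $\FPT\ne\Wone$, the zero test is tractable precisely for the bounded queries. Under the randomized form of this assumption, the same line separates the queries that can be approximated multiplicatively from those that cannot. For path queries, the lower bound is NP-hardness.

Several problems remain open. Our reductions use exogenous vertices, and we do not know whether the classification holds when every vertex is a player. For edges, Proposition~\ref{prop:undirected} shows that a classification of the zero test needs a criterion other than boundedness. Finally, inequalities and negated atoms give queries that are not homomorphism-closed. The folding arguments behind Lemma~\ref{lem:structure} are unavailable for them.

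\end{document}
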